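# EXACTNESS, ENTROPY, AND A TRIPLE LOGARITHM IN FERROMAGNETIC MEAN-FIELD SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does exactness cost a sequential sampler that is charged for its average memory? For rank-one Ising models, the number of states needed for exact generation is known, and it can be exponential in the number $n$ of spins. We study the entropy of the state in the same write-only interface, with a free clock and free transition kernels. Suppose the coupling is positive, the fields are bounded, and the scaled weights are bounded above and away from zero. Then the optimal Shannon entropy is $H(U)+\frac12\log\log\log n+O(1)$, where $U$ is the weighted magnetization rounded at scale $\sqrt n$. Any single cut can be crossed with entropy $H(U)+O(1)$, so the cutwise optima cannot be attained together. The upper bound holds for arbitrary real weights and fields, and uses a lattice auxiliary field with a rarely active phase register. The converse combines a multiscale variance inequality with Gaussian deconvolution. For the zero-field Curie–Weiss model at fixed positive coupling, we also treat every positive Rényi order. Beyond a term $\frac14\log n$ present only at criticality, the cost is $(\frac12+o(1))\log\log n$ below order one and bounded above order one.

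## 1 INTRODUCTION

A count of states charges a sampler for every configuration it might enter, however rarely. Entropy measures the expected length of a description of the configuration it does enter. The two can differ greatly for an exact sampler, which may need a large apparatus to correct a very small error.

Anonymous (2026) determined the exact state count for rank-one quadratic Gibbs laws. The homogeneous Curie–Weiss model needs $\lfloor n/2\rfloor+1$ states, and an arbitrarily small perturbation of its weights raises this to $2^{\lfloor n/2\rfloor}$. At small fixed total-variation error and positive coupling, the count falls to $\Theta(n^{1/4})$ at criticality and to a constant elsewhere. The exact lower bound is a rank argument, so it does not say how much probability the additional states must carry.

We show that, in entropy, nearly all of this gap disappears, and we determine the remainder. At fixed positive noncritical coupling and zero field, both the homogeneous and the perturbed model can be generated exactly with state entropy $\frac12\log\log\log n+O(1)$. No exact generator does better.

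The triple logarithm comes from a balance. A lattice of auxiliary fields reproduces the target to relative error $O(\delta)$ at an entropy cost of $\frac12\log\log(1/\delta)$. Repairing the error takes a register of $O(\log n)$ bits, used with probability $O(\delta)$. Taking $\delta\approx1/\log n$ gives the upper bound. Most of the work is to show that no other use of hidden states improves on it.

**Contributions.** First, we determine the least state entropy of exact generation up to an additive constant, uniformly over positive-coupling rank-one models with bounded, nondegenerate parameters. Second, we show that it exceeds every single-cut optimum by an unbounded amount. The simultaneous cutwise optimality proved for state counts by Anonymous (2026, Theorem 2) therefore fails for entropy. Third, we bound all positive Rényi orders and find a transition at order one in the Curie–Weiss ferromagnet.

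**Relation to prior work.** The interface and model are those of Anonymous (2026). Chattopadhyay et al. (2022) and Feng and Meng (2026) prove state-count bounds for other sampling problems. Minimal state entropy is studied for stationary processes as generative complexity (Ruebeck et al., 2018). Its one-cut version is the common entropy of Kumar et al. (2014). Li and El Gamal (2017) show that common entropy is within a constant of mutual information for two log-concave variables. Their bound for $n$ variables has an additive term of order $n^2$.

Several ingredients have antecedents. The auxiliary field is classical (Hubbard, 1959), and the critical coefficient $1/4$ is known for mutual information (Wilms et al., 2012). Making an approximation exact through a rare expensive branch is standard for common information (Yu and Tan, 2020). Polygonal representations of damped rotations come from positive realization theory (Benvenuti and Farina, 2004). Our variance inequality is a relative of the streaming lower bound for majority of Braverman et al. (2020), from which we take the idea of charging information at every time scale. Their machine reads independent bits, whereas a generator's state may anticipate its future output. Band-limited deconvolution kernels come from statistics (Stefanski and Carroll, 1990).

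## 2 Interface and main results

Let $n\ge16$, $\beta>0$ and $w,h\in\mathbb R^n$. Put $a_i=\sqrt{\beta/n}\,w_i$ and

$$P(x)\propto\exp\Big\{\tfrac12T(x)^2+\sum_ih_ix_i\Big\},\qquad T(x)=\sum_ia_ix_i,\qquad x\in\{-1,+1\}^n.\tag{1}$$

For $X\sim P$ write $T=T(X)$ and $U=\lfloor T\rfloor$. For $\Lambda\geq1$, call $P$ **$\Lambda$-regular** if $\Lambda^{-1}\le\sqrt\beta\,|w_i|\le\Lambda$ and $|h_i|\le\Lambda$ for all $i$.

Logarithms are natural. The Rényi entropy $H_\alpha=(1-\alpha)^{-1}\log\sum_s p(s)^\alpha$ is nonincreasing in $\alpha$. Here $H_1=H$ is Shannon entropy and $H_\infty=-\log\max_sp(s)$.

**Definition 1** (Generator and entropic memory). A generator has finite state alphabets, a deterministic state $S_0$, and time-dependent kernels. At step $t$ it draws $(X_t,S_t)$ from a law depending only on $t$ and $S_{t-1}$, and emits $X_t$. It is *exact* if its output has law $P$. Set

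$$\mathsf M_\alpha(P)=\inf_{\text{exact generators}}\ \max_tH_\alpha(S_t).$$

Thus $\mathsf M_0$ is the logarithm of the exact state count. Order one measures expected description length, and orders in $(0,1)$ measure its exponential moments (Campbell, 1965).

**Theorem 2** (Entropy of exact generation). *For every $\Lambda$-regular $P$,*

$$H(U)+\tfrac12\log\log\log n-C_\Lambda\ \le\ \mathsf M_1(P)\ \le\ H(U)+\tfrac12\log\log\log n+C.$$

*The upper bound holds for every law (1), with an absolute constant $C$.*

**Theorem 3** (Other Rényi orders). *Let $P$ be $\Lambda$-regular. For $0<\alpha<1$,*

$$H_\infty(U)+\tfrac12\log\log n-\tfrac52\log\log\log n-C_{\Lambda,\alpha}\ \le\ \mathsf M_\alpha(P)\ \le\ H_\alpha(U)+\tfrac12\log\log n+C_\alpha.$$

*For $1<\alpha\le\infty$,*

$$H_\infty(U)-C_\Lambda\ \le\ \mathsf M_\alpha(P)\ \le\ H_\alpha(U)+C_\alpha.$$

*Both upper bounds hold for every law (1).*

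Table 1: $\mathsf M_\alpha$ for the homogeneous zero-field model at fixed $\beta>0$ and fixed $\alpha$. The first row is from Anonymous (2026). The others follow from Corollary 8.

| Order | $\beta\ne1$ | $\beta=1$ |
|---|---|---|
| $\alpha=0$ | $\log n+O(1)$ | $\log n+O(1)$ |
| $0<\alpha<1$ | $(\frac12+o(1))\log\log n$ | $\frac14\log n+(\frac12+o(1))\log\log n$ |
| $\alpha=1$ | $\frac12\log\log\log n+O(1)$ | $\frac14\log n+\frac12\log\log\log n+O(1)$ |
| $\alpha>1$ | $O(1)$ | $\frac14\log n+O(1)$ |

We use two standard facts throughout. First, any trajectory law proportional to $\prod_tW_t(s_{t-1},x_t,s_t)$, with $W_t\ge0$, is that of a generator: normalize by backward partial sums. In particular, given the states at prescribed times, the pieces of a trajectory between those times are independent, and each is again a generator.

Second, an integer variable $A$ satisfies $H(A)\le\frac12\log(2\pi e(\operatorname{Var}A+\frac1{12}))$. Consequently, for any variable $B$ and any function $\varphi$,

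$$\|A-\varphi(B)\|_2=O(1)\quad\Longrightarrow\quad H(A\mid B)=O(1).\tag{2}$$

## 3 Exact generation: a lattice and a rare phase register

This section proves all upper bounds in Theorems 2 and 3. Unsubscripted constants here are absolute.

**A partition of unity.** Let $\phi$ be the standard normal density. Fix $0<\delta\le1/16$, and set $\tau=\pi\sqrt{2/\log(1/\delta)}<3$ and $\omega=2\pi/\tau$. Poisson summation gives

$$\theta(y):=\sum_{j\in\mathbb Z}\tau\phi(y-j\tau)=1+2\sum_{l\ge1}\delta^{l^2}\cos(l\omega y).$$

The norm $\|\sum_{l\ge0}c_l\cos(l\omega y)\|=\sum_l|c_l|(8\delta)^{-l}$ is submultiplicative, and $\|\theta-1\|\le2/7$. By the Neumann series, $1/\theta=\sum_{l\ge0}g_l\cos(l\omega y)$ with $\|1/\theta-1\|\le2/5$. Define

$$\gamma_0=g_0-2\sum_{l\ge1}|g_l|,\qquad\gamma_l(y)=2|g_l|+g_l\cos(l\omega y)\quad(l\ge1).$$

Then $\gamma_0\ge3/5$, $0\le\gamma_l\le2(8\delta)^l$ for all $l\geq0$, and $\sum_l\gamma_l=1/\theta$. We may therefore attach labels $(J,L)$ to $X\sim P$ by

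$$\Pr(J=j,L=l\mid X)=\tau\phi(T-j\tau)\,\gamma_l(T).\tag{3}$$

Since $e^{T^2/2}\phi(T-z)=\phi(z)e^{zT}$, the joint law of $(X,J,L)$ is proportional to

$$\phi(j\tau)\,\gamma_l(T(x))\prod_te^{(h_t+j\tau a_t)x_t}.\tag{4}$$

Given $J$ and $L=0$, the spins are independent.

**The phase register.** Let $q=\lceil\pi\sqrt n\rceil$, so that $\cos(\pi/q)^n\ge1-n\pi^2/(2q^2)\ge1/2$. The convex hull of the $q$th roots of unity then contains the disc of radius $2^{-1/n}$. For each $l\geq1$, time $t$ and spin $x$, choose a law $\nu_{l,t,x}$ on these roots with mean $2^{-1/n}e^{\mathrm il\omega a_tx}$. Then

$$\gamma_l(T(x))=\sum_{\zeta_1,\dots,\zeta_n}\big(2|g_l|+2g_l\operatorname{Re}(\zeta_1\cdots\zeta_n)\big)\prod_t\nu_{l,t,x_t}(\zeta_t),$$

and every term is nonnegative. Substituting into (4) gives a trajectory law of product form with states

$$S_t=(J,L,\zeta_1\cdots\zeta_t),\qquad 1\le t\le n,$$

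where the third entry is $1$ if $L=0$. Its output law is exactly $P$.

These alphabets are countable. To make them finite, merge all labels with $\max(|j|,l)>N$ into one branch that stores its whole output prefix. That branch has at most $2^n$ states, and its probability vanishes as $N\to\infty$ with $n$ fixed. Hence $H_\alpha(S_t)$ converges to its countable value for every $\alpha>0$, and it suffices to bound that value.

**Entropy bounds.** By (3),

$$\Pr(J=j,L=l\mid U=u)\le C\tau e^{-(j\tau-u)^2/4}(8\delta)^l.\tag{5}$$

Using $H\le H_{1/2}$, we obtain $H(J\mid U)\le\log(1/\tau)+C$ and $H(L)\le C$. Also $\Pr(L\ge1)\le C\delta$. Thus

$$H(S_t)\le H(U)+\tfrac12\log\log(1/\delta)+C\delta\log q+C.$$

The choice $\delta=1/(16\log n)$ proves the upper bound of Theorem 2.

For $0<\alpha<1$, (5) gives $\sum_s\Pr(S_t=s\mid U=u)^\alpha\le C_\alpha\tau^{\alpha-1}(1+q\delta^\alpha)$. With $\delta=q^{-1/\alpha}/16$,

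$$H_\alpha(S_t)\le H_\alpha(S_t,U)\le H_\alpha(U)+\tfrac12\log\log n+C_\alpha.$$

For $\alpha>1$, take $\delta=1/16$. By (3), the state $(\lfloor u/\tau\rfloor,0,1)$ has probability at least $c\Pr(U=u)$. At most three integers $u$ give the same state, so $H_\alpha(S_t)\le H_\alpha(U)+C_\alpha$. □

## 4 The converse: a variance floor and deconvolution

The first ingredient says that a low-entropy generator cannot suppress fluctuations while staying close to a product law.

**Lemma 4** (Variance floor). *Let a generator emit $\ell$ spins with law $Q$, and put $\bar H=\ell^{-1}\sum_{t=1}^\ell H(S_t)$. Let $R$ be a product law with $D_{\rm KL}(Q\|R)\le\ell^{1/4}$, and let $Y=\sum_ib_iX_i$ with $|b_i|\le\ell^{-1/2}$. There are absolute constants $C,\ell_0$ such that, for $\ell\ge\ell_0$,*

$$\operatorname{Var}_QY\ge\operatorname{Var}_RY-C\,\frac{(\log\log\ell)^3}{\log\ell}\,(1+\bar H).$$

Now fix an exact generator of a $\Lambda$-regular law. Constants may depend on $\Lambda$, and on $\alpha$ where it appears. Since $H(U)\le\frac12\log n+C$, bounded $n$ can be absorbed into the constants, and we assume $n$ is large.

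Let $Z=T+\mathcal N$, with $\mathcal N$ standard normal and independent of the trajectory. Given $Z=z$, the spins have the product law $P_z(x)\propto\prod_ie^{(h_i+a_iz)x_i}$. For a set $I$ of sites, define

$$T_I=\sum_{i\in I}a_iX_i,\qquad F_I(z)=\sum_{i\in I}a_i\tanh(h_i+a_iz),\qquad V_I=F_I'.$$

Under $P_z$, the sum $T_I$ has mean $F_I(z)$ and variance $V_I(z)$. Put $m=\lfloor n/2\rfloor$. Subscripts $1$ and $2$ in place of $I$ denote the halves $[1,m]$ and $(m,n]$.

Divide each half into $N=\lceil n^{1/10}\rceil$ nearly equal blocks. Let $\Gamma$ list the states at all block endpoints, including $S_m$. Appendix B.1 constructs an estimate $z_m$ of $Z$ that is a function of $S_m$. Define the *variance deficit*

$$\Delta=\sum_{k=1}^2\big(V_k(z_m)-\operatorname{Var}(T_k\mid\Gamma)\big)_+\in[0,\Lambda^2].$$

Write $G=\log\log n$. The next lemma removes the contribution of $H(U)$, which can be of order $\log n$, before applying the variance floor.

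**Lemma 5** (Small deficit). *There is a function $\mathcal H\ge0$ of $\Gamma$ with the following properties.*

*(a) If $\max_tH(S_t)\le H(U)+G$, then $\mathbb E\mathcal H\le G+C$. Moreover, outside an event of probability at most $Cn^{-1/10}$,*

$$\Delta\le CG^3(1+\mathcal H)/\log n.\tag{6}$$

*(b) If $0<\alpha<1$ and $\max_tH_\alpha(S_t)\le H_\infty(U)+G$, then (a) applies, and $\mathbb Ee^{\lambda\mathcal H}\le Ce^{\lambda G}$ for $\lambda=(1-\alpha)/6$.*

A small deficit forces the middle state to resolve the auxiliary field finely.

**Lemma 6** (Resolution). *For every integer $1\le\Omega\le n$,*

$$H(S_m)\ge H(U)+(1-\epsilon)\log\Omega-C,\qquad\epsilon=\mathbb E\big[e^{\Omega^2\Delta/2}-1\big]+n^{-1/20}e^{C\Omega^2}.$$

Appendices A, B and C prove these three lemmas.

**Lower bound in Theorem 2.** We may assume the hypothesis of Lemma 5(a), since otherwise the bound already holds. Then $\mathbb E\Delta\le CG^4/\log n$. Take $\Omega=\lfloor\sqrt G/\Lambda\rfloor$. Convexity on $[0,\Lambda^2]$ gives

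$$\mathbb E\big[e^{\Omega^2\Delta/2}-1\big]\le\Lambda^{-2}e^{G/2}\,\mathbb E\Delta\le CG^4/\sqrt{\log n}.$$

The other term of $\epsilon$ is at most $n^{-1/20}(\log n)^C$. Hence $\epsilon\log\Omega\le C$, and Lemma 6 yields $H(S_m)\ge H(U)+\frac12\log G-C$. □

**Lower bounds in Theorem 3.** For $\alpha<1$ we may likewise assume the hypothesis of Lemma 5(b). Take $\Omega=\lfloor G^{-5/2}\sqrt{\log n}\rfloor$. Where (6) holds, $\Omega^2\Delta/2\le CG^{-2}(1+\mathcal H)$. Jensen's inequality gives

$$\mathbb Ee^{CG^{-2}(1+\mathcal H)}\le\big(\mathbb Ee^{\lambda(1+\mathcal H)}\big)^{CG^{-2}/\lambda}\le1+C'/G.$$

Since $e^{C\Omega^2}=n^{o(1)}$, the exceptional event and the second term of $\epsilon$ contribute $n^{-1/20+o(1)}$. Thus $\epsilon\le C/G$ and $\epsilon\log\Omega\le C$. By Lemma 6,

$$H_\alpha(S_m)\ge H(S_m)\ge H_\infty(U)+\tfrac12G-\tfrac52\log G-C.$$

The case $\alpha>1$ is proved in Appendix B.4. □

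## 5 Single cuts are cheaper; small heterogeneity is harmless

**Proposition 7** (One cut). *If $P$ is $\Lambda$-regular, then for each fixed $t$ some exact generator has $H(S_t)\le H(U)+C_\Lambda$.*

*Proof.* Write $T_{[1,t]}=A+A'$ and $T_{(t,n]}=B+B'$, with $A,B$ integers and $A',B'\in[0,1)$. Given $(A,B)$, the only factor of (1) that couples the two sides is $e^{A'B'}$. Given $X$, draw a Poisson variable $K$ with mean $A'B'$. Conditioning on $K$ replaces this factor by $(A')^K(B')^K/K!$. The two sides are therefore independent given $W=(A,B,K)$.

We have $\|T_I-F_I(Z)\|_2\le\Lambda$ and $\|Z-U\|_2\le2$, and $F_I$ is $\Lambda^2$-Lipschitz. By (2), $H(W\mid U)\le C$. Now store the prefix before time $t$, store $W$ at time $t$, and afterward store $W$ with the later outputs. Large values of $K$ are merged as in Section 3. □

By Theorem 2, every exact generator of a regular law thus exceeds the optimum at some cut by at least $\frac12\log\log\log n-O_\Lambda(1)$.

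**Corollary 8** (Curie–Weiss and its dyadic perturbations). *Fix $\beta>0$ and $\alpha\in(0,\infty]$. Let $h=0$ and $w_i=1+\eta2^{-i}$. The entries of Table 1 for this $\alpha$ hold uniformly in $0\le\eta<1$.*

For $\eta>0$, by contrast, $\mathsf M_0=\lfloor n/2\rfloor\log2$ (Anonymous, 2026, Theorem 5).

*Proof.* These laws are regular with $\Lambda$ depending only on $\beta$. Let $p_Z$ be the density of $Z$ when $\eta=0$. Anonymous (2026, Appendices C.2–C.4) proves the potential and normalization estimates that give

$$p_Z(z)\le\begin{cases}C\exp\{-c\operatorname{dist}(z,\{\pm t_\beta\sqrt n\})^2\},&\beta\ne1,\\ Cn^{-1/4}\exp\{-c\min(z^4/n,z^2)\},&\beta=1,\end{cases}$$

for a constant $t_\beta\ge0$. The perturbation changes $T(x)$ by at most $\sqrt{\beta/n}$ and $P(x)$ by a factor at most $e^{4\beta}$. Since $p_Z(u)=\mathbb E\phi(u-T)$ in the unperturbed model, we have $\Pr(U=u)\le Cp_Z(u)$ for every $\eta$.

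For $\beta\neq1$, summation bounds $H_{\alpha}(U)$ by a constant for each $\alpha<1$. For $\beta=1$ it gives $H_\alpha(U)\le\frac14\log n+C$ for $\alpha<1$, and also $H_\infty(U)\ge\frac14\log n-C$. By monotonicity, $H_\alpha(U)=\frac14\mathbf 1_{\beta=1}\log n+O(1)$ at every positive order. Apply Theorems 2 and 3. □

## 6 Discussion and Limitations

For regular rank-one ferromagnets, the arithmetic of the weights can force exponentially many states, but those states need carry very little probability. The entropy that remains beyond $H(U)$ is the same for all these models, up to a constant. It is the cost of making the factorizations at different cuts compatible.

Theorem 2 is sharp to an additive constant. Theorem 3 is less complete. For $\alpha<1$ it leaves a gap of order $\log\log\log n$, and for general regular models it also leaves the gap $H_\alpha(U)-H_\infty(U)$. We do not treat negative coupling or higher rank. The interface charges neither for real-valued transition tables nor for computation within a step. Finally, a triple logarithm is negligible at any practical size, so the lower bound is a structural statement.

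## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been independently refereed or formally verified. No claim depends on numerical computation.

## A THE VARIANCE FLOOR

We prove Lemma 4. Constants in this appendix are absolute, and unmarked expectations refer to the generator. Write $D=D_{\rm KL}(Q\|R)$. We repeatedly use the entropy inequality

$$\mathbb E_{Q'}W\le D_{\rm KL}(Q'\|R)+\log\mathbb E_Re^W.\tag{7}$$

### A.1 Scales

Extend the trajectory to $\mathbb Z$ by constant states and spins, with $b_i=0$ outside $[1,\ell]$. Put $Y_I=\sum_{i\in I}b_i(X_i-\mathbb E_RX_i)$ and

$$d=\lceil\log_2\log\ell\rceil,\qquad K=\lfloor\tfrac14\log_2\ell\rfloor,\qquad\sigma_j^2=2^j/\ell.$$

Fix integers $0\le k<K$ and $0\le o<2^{K+d}$. We will average over both at the end.

The *level-$j$ intervals* are $(o+p2^j,o+(p+1)2^j]$ for $p\in\mathbb Z$. Let $\mathcal G_j=(S_t)_{t\in o+2^j\mathbb Z}$ and $\mathcal G=\mathcal G_{k+d}$. For $j\le k+d$, at most $3\sigma_j^{-2}$ level-$j$ intervals meet $[1,\ell]$, and $\sigma_j^2D\le\ell^{-1/2}\log\ell$. Under $R$, the sums $Y_I$ at level $j$ are independent and centered. Hoeffding's lemma gives

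$$\mathbb E_Re^{uY_I}\le e^{u^2\sigma_j^2/2},\qquad\text{and hence}\qquad\mathbb E_Re^{Y_I^2/(4\sigma_j^2)}\le\sqrt2.\tag{8}$$

Call two intervals of the same level *near* if they are equal or adjacent. Call them *separated* if they are not near but their parents are. Given $\mathcal G$, different level-$(k+d)$ intervals are independent. Classifying each pair of sites by the first level, from $k$ upward, at which its intervals are near gives

$$\operatorname{Var}_QY\ge\mathbb E\operatorname{Var}(Y\mid\mathcal G)=\sum_{\substack{I,I'\text{ near}\\\text{level }k}}c(I,I')+\sum_{j=k}^{k+d-1}\ \sum_{\substack{I,I'\text{ separated}\\\text{level }j}}c(I,I').\tag{9}$$

Here pairs are ordered and $c(I,I')=\mathbb E\operatorname{Cov}(Y_I,Y_{I'}\mid\mathcal G)$.

### A.2 Near pairs

Let $W=\sum_{\rm near}Y_IY_{I'}$ and $\mu_I=\mathbb E[Y_I\mid\mathcal G]$, both at level $k$. The first sum in (9) is at least $\mathbb EW-3\sum_I\mathbb E\mu_I^2$.

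We have $\mathbb E_RW=\operatorname{Var}_RY$. Split $W$ into the squares, the adjacent products with even left index, and those with odd left index. Under $R$, each part has at most $3\sigma_k^{-2}$ nonzero independent terms. By (8), each term has subexponential norm $O(\sigma_k^2)$. Hölder's inequality therefore gives

$$\log\mathbb E_Re^{-u(W-\mathbb E_RW)}\le Cu^2\sigma_k^2\qquad(0\le u\le c\sigma_k^{-2}).$$

Take $u=\ell^{3/8}$ and use $\sigma_k^2\le\ell^{-3/4}$. Then (7) yields $\mathbb EW\ge\operatorname{Var}_RY-C\ell^{-1/8}$.

Applying (7) and (8) to linear combinations of the $Y_I$ shows that $\sum_I(\mathbb E_{Q'}Y_I)^2\le2\sigma_k^2D_{\rm KL}(Q'\|R)$ for every law $Q'$. Take $Q'$ to be the output law given $\mathcal G$ and average:

$$\sum_I\mathbb E\mu_I^2\le2\sigma_k^2\big(D+H(\mathcal G)\big).$$

The near pairs thus contribute at least

$$\operatorname{Var}_RY-C\ell^{-1/8}-6\sigma_k^2H(\mathcal G).\tag{10}$$

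### A.3 Separated pairs

Fix a level $j$ and put $\Theta^2=16\log\log\ell$. Write $Y_I=Y_I^{\flat}+Y_I^{\sharp}$, where $Y_I^\flat=Y_I\mathbf 1\{|Y_I|\le\Theta\sigma_j\}$. By (8),

$$\mathbb E_R\exp\{(Y_I^\sharp)^2/(8\sigma_j^2)\}\le1+\sqrt2\,e^{-\Theta^2/8}.$$

Hence (7) gives $\sum_I\mathbb E(Y_I^\sharp)^2\le C/\log^2\ell$. The same calculation with $\Theta=0$ gives $\sum_I\mathbb EY_I^2\le C$. Each interval has at most two separated partners on each side. By Cauchy–Schwarz, replacing every $Y_I$ by $Y_I^\flat$ changes the level-$j$ sum in (9) by at most $C/\log\ell$.

Let $I,I'$ be separated with $I$ on the left. Let $I^+$ be the level-$j$ interval immediately to the right of $I$, and take $t\in I^+$. Given $\mathcal G_k$, the state $S_t$ is independent of $(Y_I,Y_{I'})$. Therefore

$$\mathrm I(Y_I,Y_{I'};S_t\mid\mathcal G)\le H(S_t\mid\mathcal G_{k+d})-H(S_t\mid\mathcal G_k)=:\mathcal I_k(t).$$

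Pinsker's inequality now gives

$$\mathbb E\big(\mathbb E[Y_I^\flat\mid S_t,\mathcal G]-\mathbb E[Y_I^\flat\mid\mathcal G]\big)^2\le2\Theta^2\sigma_j^2\,\mathcal I_k(t),$$

and likewise for $I'$.

Given $(S_t,\mathcal G)$, the variables $Y_I$ and $Y_{I'}$ are independent. The covariance of $Y_I^\flat$ and $Y_{I'}^\flat$ given $\mathcal G$ is thus the covariance of these conditional means. Apply Cauchy–Schwarz and average over the $2^j$ choices of $t$:

$$\big|\mathbb E\operatorname{Cov}(Y_I^\flat,Y_{I'}^\flat\mid\mathcal G)\big|\le\frac{2\Theta^2}{\ell}\sum_{t\in I^+}\mathcal I_k(t).$$

Each $I^+$ serves at most four ordered pairs.

### A.4 Averaging

Combining these bounds with (9) and (10),

$$\operatorname{Var}_RY-\operatorname{Var}_QY\le\frac{Cd}{\log\ell}+6\sigma_k^2H(\mathcal G_{k+d})+\frac{8d\Theta^2}{\ell}\sum_t\mathcal I_k(t).$$

Each time $t$ lies in $o+2^{k+d}\mathbb Z$ for a fraction $2^{-k-d}$ of the offsets. By subadditivity, the second term averages over $o$ to at most $6\cdot2^{-d}\bar H\le6\bar H/\log\ell$.

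For fixed $o$, the entropy $H(S_t\mid\mathcal G_j)$ is nondecreasing in $j$ and at most $H(S_t)$. Telescoping gives $\sum_{k<K}\mathcal I_k(t)\le dH(S_t)$. The third term therefore averages over $k$ to at most

$$8d^2\Theta^2\bar H/K\le C(\log\log\ell)^3\bar H/\log\ell.$$

This proves Lemma 4. □

## B LOCALIZATION AND THE VARIANCE DEFICIT

### B.1 States locate the auxiliary field

Let $\rho=(\Lambda+1)\sqrt n$. Since $|T|\le\Lambda\sqrt n$, the event $|Z|>\rho$ implies $|\mathcal N|>\sqrt n$. Regularity gives $V_I\le\Lambda^2|I|/n$ and $|V_I'|\le Cn^{-1/2}$ on $\mathbb R$, and $V_I\ge c|I|/n$ on $[-\rho,\rho]$.

For nonempty $I$, let $\Psi_I:\mathbb R\to[-\rho,\rho]$ invert the restriction of $F_I$ to $[-\rho,\rho]$, extended by constants. It is $(Cn/|I|)$-Lipschitz. Put $\hat Z_I=\Psi_I(T_I)$. Hoeffding's inequality gives

$$P_z(|\hat Z_I-z|\geq y)\le2e^{-cy^2|I|/n}\qquad(|z|\le\rho,\ y\ge 0).\tag{11}$$

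When $|Z|>\rho$, we have $|\hat Z_I-Z|\le C|\mathcal N|$. Thus $\|\hat Z_I-Z\|_4\le C\sqrt{n/|I|}$.

Define $z_t=\mathbb E[\hat Z_{(t,n]}\mid S_t]$ for $0<t<n$, and $z_n=0$. For $t<n$, the two sides of the cut are independent given $S_t$, so Jensen's inequality gives $\|\hat Z_{[1,t]}-z_t\|_4\le\|\hat Z_{[1,t]}-\hat Z_{(t,n]}\|_4$. Consequently, for $1\le t\le n$,

$$\|Z-z_t\|_4\le Cr_t,\qquad r_t=\sqrt{\frac{n}{1+\min(t,n-t)}}\ \ge1.\tag{12}$$

Both $r_m$ and $n^{-1}\sum_tr_t$ are bounded.

Write $p$ for marginal and conditional mass functions. Cauchy–Schwarz with weights $1+(u-z_t)^2$ gives

$$\mathbb E\,p(U\mid S_t)^{-1/2}=\mathbb E\sum_u\sqrt{p(u\mid S_t)}\le C\big(1+\|U-z_t\|_2\big)\le Cr_t.\tag{13}$$

### B.2 Excess entropy

Define $\mathcal H(g)=n^{-1}\sum_tH(S_t\mid\Gamma=g)$ and

$$\iota_t=\log\frac1{p(S_t\mid U)\,p(U\mid S_m)}=\log\frac{p(U)}{p(S_t)}+\log\frac1{p(U\mid S_t)}+\log\frac1{p(U\mid S_m)}.$$

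The value $\Gamma=g$ determines $S_m$, and $(s,u)\mapsto p(s\mid u)p(u\mid S_m)$ is then a probability mass function. By Gibbs' inequality,

$$H(S_t\mid\Gamma=g)\le H(S_t,U\mid\Gamma=g)\le\mathbb E[\iota_t\mid\Gamma=g].\tag{14}$$

Under the hypothesis of Lemma 5(a), (13) and Jensen's inequality give $\mathbb E\iota_t\le G+2\log r_t+C$. Averaging over $t$ yields $\mathbb E\mathcal H\le G+C$.

Under the hypothesis of (b), monotonicity in the order implies the hypothesis of (a). Since $3\lambda=(1-\alpha)/2$,

$$\mathbb E\big(p(U)/p(S_t)\big)^{3\lambda}\le e^{-3\lambda H_\infty(U)}\Big(\sum_sp(s)^\alpha\Big)^{1/2}\le e^{3\lambda G}.$$

As $3\lambda\le1/2$, Hölder's inequality and (13) give $\mathbb Ee^{\lambda\iota_t}\le Cr_te^{\lambda G}$. By (14) and convexity, $\mathbb Ee^{\lambda\mathcal H}\le n^{-1}\sum_t\mathbb Ee^{\lambda\iota_t}\le Ce^{\lambda G}$.

### B.3 Applying the variance floor

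It remains to prove (6). Let $D_\Gamma$ be the relative entropy of the law of $X$ given $\Gamma$ with respect to $P_{z_m}$. Since $H(X\mid\Gamma)\ge H(X)-H(\Gamma)\ge H(X\mid Z)-H(\Gamma)$,

$$\mathbb ED_\Gamma\le H(\Gamma)+\mathbb E\log\frac{P_Z(X)}{P_{z_m}(X)}.$$

The log-partition function of $P_z$ has derivative $F_{[1,n]}$ and second derivative at most $\Lambda^2$. Taylor's theorem gives

$$\log\frac{P_Z(X)}{P_{z_m}(X)}\le(Z-z_m)\big(T-F_{[1,n]}(Z)\big)+\tfrac12\Lambda^2(Z-z_m)^2.$$

The right side has bounded expectation by (12). Under the hypothesis of (a), $H(\Gamma)\le CN\log n$. Markov's inequality then gives

$$\Pr(D_\Gamma>m^{1/4})\le Cn^{-3/20}\log n\le Cn^{-1/10}.$$

Condition on any value of $\Gamma$ outside this event. Each half is a generator with average state entropy at most $3\mathcal H$. Its relative entropy from the corresponding marginal of $P_{z_m}$ is at most $m^{1/4}$. Lemma 4, applied to each half with $b_i=a_i/\Lambda$, proves (6). This completes Lemma 5. □

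### B.4 Orders above one

Let $p_*=\max_up(u)\ge cn^{-1/2}$. The density $\mathbb E\phi(z-T)$ of $Z$ is at most $Cp_*$. Put $A_k=\lfloor\hat Z_k\rfloor$ for $k=1,2$. These variables are independent given $Z$, so (11) yields

$$\Pr(A_1=i,A_2=j)\le Cp_*e^{-c(i-j)^2}+2e^{-n/2}.$$

Only pairs with $|i-j|\le2\rho+1$ occur. Decreasing $c$ and increasing $C$ therefore absorbs the last term.

Fix a value $s$ of $S_m$. The left side is at least $p(s)p(i\mid s)p(j\mid s)$. Take logarithms and average over $(i,j)$ given $s$:

$$\log p(s)\le\log(Cp_*)+\sum_{k=1}^2\big(H(A_k\mid S_m=s)-c\operatorname{Var}(A_k\mid S_m=s)\big).$$

The sum is bounded above by the entropy–variance inequality preceding (2). Hence $H_\alpha(S_m)\ge H_\infty(S_m)\ge H_\infty(U)-C$. □

## C DECONVOLUTION

We prove Lemma 6. The plan is to remove the Gaussian fluctuations from $(T_1,T_2)$ and evaluate the result in two ways, by conditioning on $Z$ and by conditioning on $\Gamma$.

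### C.1 Kernels

Let $\kappa(y)$ be the probability density proportional to $(\sin(\Omega y/4)/y)^4$. It is centered, has variance $C\Omega^{-2}$, and has Fourier transform supported in $[-\Omega,\Omega]$. Bernstein's inequality states that $\|f'\|_1\le\Omega\|f\|_1$ for every integrable $f$ with such Fourier support (Boas, 1954, Chapter 11).

For $v\in\mathbb R$ define

$$\kappa_v=\sum_{j\ge0}\frac{(-v/2)^j}{j!}\kappa^{(2j)},\qquad\text{so that}\qquad\hat\kappa_v(\xi)=e^{v\xi^2/2}\hat\kappa(\xi).$$

Convolving $\kappa_v$ with a centered Gaussian of variance $v'$ gives $\kappa_{v-v'}$. In particular, $\kappa_v$ is a probability density when $v\le0$. Bernstein's inequality gives

$$\|\kappa_v-\kappa\|_1\le e^{|v|\Omega^2/2}-1.\tag{15}$$

For $v,v'\in[0,\Lambda^2]$ it also gives

$$\|\kappa_v\|_1+\|\kappa_v'''\|_1\le e^{C\Omega^2},\qquad\|\kappa_v-\kappa_{v'}\|_1\le|v-v'|e^{C\Omega^2}.\tag{16}$$

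Let $W=\sum_jW_j$ have independent summands, mean $\mu$ and variance $\sigma^2$. Apply Lindeberg's argument: replace the summands one at a time by Gaussians with the same mean and variance, and expand the translates of $\kappa_v$ to second order in $L^1$. For $v\in[0,\Lambda^2]$ this gives

$$\big\|\mathbb E\kappa_v(\cdot-W)-\kappa_{v-\sigma^2}(\cdot-\mu)\big\|_1\le e^{C\Omega^2}\sum_j\mathbb E|W_j-\mathbb EW_j|^3.\tag{17}$$

### C.2 Two evaluations

Consider the signed density

$$f(y_1,y_2)=\mathbb E\prod_{k=1}^2\kappa_{V_k(Z)}(y_k-T_k).$$

Below we compare products one factor at a time, bounding the other factor by (16).

*Conditioning on $Z$.* The spins are conditionally independent, and $\sum_i|a_i|^3\le Cn^{-1/2}$. By (17), $f$ is within $n^{-1/2}e^{C\Omega^2}$ in $L^1$ of the probability density

$$f_0(y_1,y_2)=\mathbb E\prod_k\kappa\big(y_k-F_k(Z)\big).$$

*Conditioning on $\Gamma$.* First replace $V_k(Z)$ by $V_k(z_m)$ in $f$. By (12), (16) and $|V_k'|\le Cn^{-1/2}$, this costs at most $n^{-1/2}e^{C\Omega^2}$.

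Given $\Gamma$, the $2N$ block sums are independent. For each block $I$, the value $F_I(z_m)$ is a function of $\Gamma$, so

$$\|T_I-\mathbb E[T_I\mid\Gamma]\|_3\le2\|T_I-F_I(Z)\|_3+2\|F_I(Z)-F_I(z_m)\|_3\le CN^{-1/2}.$$

Put $\mu_k=\mathbb E[T_k\mid\Gamma]$, $v_k=\operatorname{Var}(T_k\mid\Gamma)$ and $d_k=V_k(z_m)-v_k$. Applying (17) conditionally, $f$ is within $N^{-1/2}e^{C\Omega^2}$ of

$$\mathbb E\prod_k\kappa_{d_k}(y_k-\mu_k).$$

Since $\Delta=\sum_k(d_k)_+$, (15) shows that this is within $\mathbb E[e^{\Omega^2\Delta/2}-1]$ of the probability density

$$f_1(y_1,y_2)=\mathbb E\prod_k\kappa_{\min(d_k,0)}(y_k-\mu_k).$$

Altogether, $\|f_0-f_1\|_1\le\epsilon$.

Realize $f_1$ as the law of $(Y_1,Y_2)$ by drawing the two coordinates from the displayed factors, given $\Gamma$, with fresh independent randomness. The factor for $Y_1$ depends only on states at times at most $m$. The factor for $Y_2$ depends only on states at times at least $m$. Hence $Y_1$ and $Y_2$ are independent given $S_m$.

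### C.3 Coarse and fine digits

Define integers $A_k,B_k$ by

$$\lfloor\Omega\Psi_k(Y_k)\rfloor=\Omega A_k+B_k,\qquad0\le B_k<\Omega.$$

Conditional independence gives $H(B_1\mid A_1,S_m)\le H(B_1\mid S_m)=H(B_1\mid S_m,B_2)\le H(B_1\mid B_2)$. Therefore

$$H(S_m)\ge\mathrm I(S_m;A_1,B_1)\ge\mathrm I(S_m;A_1)+H(B_1\mid A_1)-H(B_1\mid B_2).\tag{18}$$

*The coarse digit.* Given $\Gamma$, the variables $Y_1$ and $T_1$ are independent with the same mean, and their variances are at most $v_1+C$. Also $\mathbb Ev_1\le\|T_1-F_1(z_m)\|_2^2\le C$. Thus $\|Y_1-T_1\|_2\le C$.

Since $\Psi_1$ is $C$-Lipschitz, $A_1$ is within bounded $L^2$ distance of $\hat Z_1$, and hence of both $U$ and $z_m$. By (2),

$$\mathrm I(S_m;A_1)\ge H(U)-H(U\mid A_1)-H(A_1\mid S_m)\ge H(U)-C.\tag{19}$$

*The fine digits under $f_0$.* Realize $f_0$ by $Y_k^0=F_k(Z)+W_k$, with independent $W_k\sim\kappa$, and define $A_k^0,B_k^0$ as above. Then

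$$|\Psi_k(Y_k^0)-Z|\le C|W_k|+C|\mathcal N|\mathbf 1\{|\mathcal N|>\sqrt n\}.$$

As $\Omega\le n$, it follows that $\|\Omega A_k^0+B_k^0-\Omega Z\|_2\le C$. The difference of the two integers $\Omega A_k^0+B_k^0$ therefore has bounded entropy, and so

$$H(B_1^0\mid B_2^0)\le C.\tag{20}$$

Given $X$, every value of $\lfloor\Omega Z\rfloor$ has probability at most $1/\Omega$. Hence $H(\lfloor\Omega Z\rfloor\mid U)\ge\log\Omega$. Three applications of (2) give

$$H(\lfloor\Omega Z\rfloor)\ge H(U)+\log\Omega-C,\qquad H(A_1^0,B_1^0)\ge H(\lfloor\Omega Z\rfloor)-C,\qquad H(A_1^0)\le H(U)+C.$$

Consequently

$$H(B_1^0\mid A_1^0)\ge\log\Omega-C.\tag{21}$$

*Transfer to $f_1$.* Suppose two laws of a discrete pair $(A,B)$ have total-variation distance $\vartheta$, and $B$ takes at most $\Omega$ values. Then their values of $H(B\mid A)$ differ by at most $\vartheta\log\Omega+\log2$. Indeed, write each law as a mixture with a common component of weight $1-\vartheta$. Revealing the mixture indicator lowers conditional entropy by between $0$ and $\log2$. The remaining components contribute between $0$ and $\vartheta\log\Omega$.

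Here $\vartheta\le\epsilon/2$. Thus (20) and (21) give

$$H(B_1\mid A_1)-H(B_1\mid B_2)\ge(1-\epsilon)\log\Omega-C.$$

Together with (18) and (19), this proves Lemma 6. □
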